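# Undecidable Termination of a Simplicial Algorithm with Freudenthal's Triangulation on an Unbounded Polyhedron

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the simplicial algorithm of Dai, van der Laan, Talman and Yamamoto for stationary point problems, run on Freudenthal's triangulation. For every recursively enumerable set $E$ we construct a quadratic function with rational coefficients on the product of a cube and a two-dimensional cone. It has exactly one stationary point, and the algorithm, started at the origin with grid size $4^{-k}$, terminates if and only if $k\in E$. With a three-dimensional cone and a fixed grid, termination is undecidable even for quadratic functions that have a unique stationary point and satisfy the convergence condition of those authors. In contrast, on a rational simple polyhedron with a one-dimensional recession cone and a periodic triangulation, termination is decidable for rational polynomials of any degree.

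## 1. Introduction

Let $f$ be a continuous function from a pointed, unbounded polyhedron $K\subset R^n$ to $R^n$. A point $x\in K$ is stationary for $f$ if

$$(z-x)^tf(x)\ge 0\quad\text{for all } z\in K.$$

Dai, van der Laan, Talman and Yamamoto [DLTY] look for such a point along a path $S$ issuing from a freely chosen point of $K$. Their algorithm triangulates $K$ and traces the corresponding path $T$ of the piecewise linear interpolant $\bar f$. They give a condition under which $S$ is bounded. For affine $f$ they show that finitely many steps produce either a solution or a ray along which the path diverges. One would like to have as much for nonlinear $f$: a test for termination, or a bound on the length of a terminating run.

For polynomial $f$ and rational data, $S$ is a component of a semialgebraic set, so its boundedness can be decided [BPR]. We show that no such test exists for $T$, even for quadratic $f$. Given a recursively enumerable set $E$, we construct one quadratic problem with a unique solution on which the algorithm, using Freudenthal's triangulation with grid size $4^{-k}$, terminates exactly when $k\in E$ (Theorem 5.3). The starting point may be any point below the fixed cutting hyperplane of the algorithm. Since termination can be observed by running the algorithm, no other sets $E$ can occur. The computation is carried by the interpolation error, which is periodic and supplies the divisibility tests of a register machine.

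The convergence condition of [DLTY] does not remove the difficulty. On a fixed grid, termination is undecidable among quadratic functions that satisfy it and have a unique stationary point (Theorem 6.2). The recession cone of $K$ has dimension two in the first result and three in the second. In the first result neither the degree nor this dimension can be lowered. Affine functions are covered by [DLTY], and we prove decidability for a one-dimensional recession cone and a periodic triangulation (Theorem 7.1).

The negative results have three restrictions. The algorithm accepts any triangulation compatible with its cells, and we use Freudenthal's, not the particular one sketched in [DLTY]. The dimension $n$ depends on a machine for $E$, and we do not try to make it small. Finally, we do not claim that zero is a regular value of the system defining $S$; ties in the algorithm are broken lexicographically.

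The closest earlier results concern bounded domains. Papadimitriou [P] showed that finding the other end of a succinctly described path is PSPACE-complete. Goldberg, Papadimitriou and Savani [GPS] proved the same for the end points of homotopy and pivoting methods. Those methods always terminate, and the later methods of [DT] and [CF] for affine problems on unbounded polyhedra always end with a solution or a ray. From [P], [DGP] and [GPS] we borrow two devices: describing a path as the place where three regions meet, and evaluating a circuit through equilibrium conditions. The coding of machines by integers is due to Minsky [M] and Conway [C]. That polynomials together with a periodic function lead to undecidable questions goes back to Richardson [R]. Undecidability is also known for piecewise constant and polynomial dynamical systems [AMP], [K]. There it is a property of the exact system, whereas here it is created by the discretization.

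In section 2 we recall the algorithm. Section 3 describes sets that can be recognized from interpolation errors, and section 4 uses them to build a ribbon that encodes a machine. In section 5 we make the algorithm follow the edge of this ribbon. Section 6 treats the convergence condition, and section 7 the decidable case.

## 2. The Algorithm and the Triangulation

Let $K$ be given by finitely many inequalities $a_i^tx\le b_i$, and let $C$ be its recession cone. For a face $F$ of $K$, let $F^*$ be the cone generated by the vectors $a_i$ of the constraints binding on $F$.

The algorithm uses a starting point $w\in K$ and a vector $h=-\sum\gamma_ia_i$ with all $\gamma_i>0$. Thus $h^tr>0$ for every nonzero $r\in C$. It also uses a number $h_0>0$ that exceeds $h^tx$ at $w$ and at every vertex of $K$. Let $K^-$, $K^0$ and $K^+$ be the parts of $K$ on which $h^tx\le h_0$, $h^tx=h_0$ and $h^tx\ge h_0$, respectively. The cells are $K^+$ and the convex hulls of $w$ with those facets of the polytope $K^-$ that do not contain $w$.

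Take a locally finite triangulation of $K$ that triangulates every cell. For a function $g$, write $\bar g$ for its piecewise linear interpolant. The algorithm moves through adjacent simplices by pivot steps. We break ties lexicographically, that is, we perturb $\bar f$ by $(\varepsilon,\dots,\varepsilon^n)$ with $\varepsilon$ infinitesimal. Until section 7 we need only the following properties, which come from [DLTY, section 4].

**(T1)** The algorithm traces a continuous path $T$ in $K$ starting at $w$. For each point $x$ of $T$ with $h^tx>h_0$ there are a face $F$ and a number $\alpha\ge0$ such that

$$x\in F,\qquad -\bar f(x)-\alpha h\in F^*. \tag{2.1}$$

**(T2)** It terminates only at a stationary point of $\bar f$.

**(T3)** It does not cycle. Hence it terminates whenever $T$ is bounded.

In sections 3 to 5 we take

$$K=[0,1]^{n-2}\times\{(\tau,\sigma)\mid \tau\ge\sigma\ge0\}. \tag{2.2}$$

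The coordinates of the cube are called $\zeta_1,\zeta_2,\eta,z_1,\dots,z_l$. The components of $f$ are indexed by the names of the coordinates. We choose all $\gamma_i=1$, so that $h^tx=\tau$, and we choose $h_0=1$. The starting point is any point of $K$ with $\tau<1$.

Freudenthal's triangulation with grid size $1/m$ is the subdivision of $R^n$ by the hyperplanes on which some $mx_i$ or some $m(x_i-x_j)$ is an integer; see [T]. We call a triangulation of $K$ as above *$m$-regular* if it coincides with this one on $K^+$. For $w=0$, Freudenthal's triangulation of all of $K$ is $m$-regular, because each cell in $K^-$ is the part of $K^-$ on which a given coordinate is the largest.

## 3. Sets Defined by Interpolation Errors

From now on $m$ is a power of 4, $\delta=1/m$, and the triangulation is $m$-regular. We write $\{\xi\}$ for the fractional part of a number $\xi$.

**LEMMA 3.1.** For any two coordinates, equal or not, we have on $K^+$

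$$\overline{x_ix_j}=x_ix_j+\delta^2\big(\min(\{mx_i\},\{mx_j\})-\{mx_i\}\{mx_j\}\big). \tag{3.1}$$

Further, let $\ell$ be a coordinate or a difference of two coordinates, plus an integer. Then on $K^+$ we have $\overline{\ell^2}=\delta|\ell|$ if $|\ell|\le\delta$, and $\overline{\ell^2}>\delta^2$ otherwise.

*Proof.* For $\theta\in[0,1)$ let $x(\theta)$ have $i$th coordinate $\delta(\lfloor mx_i\rfloor+1)$ if $\theta<\{mx_i\}$, and $\delta\lfloor mx_i\rfloor$ otherwise. These points are the vertices of the smallest simplex containing $x$, and their mean over $\theta$ is $x$. Hence $\bar g(x)=\int_0^1g(x(\theta))\,d\theta$ for every $g$, which gives (3.1).

At the vertices of a simplex, $\ell$ takes at most two values, and these are consecutive multiples of $\delta$. So $\overline{\ell^2}$ is the one-dimensional interpolant of the square on $\delta\mathbb Z$, evaluated at $\ell$. //

A *formula* is an expression built by finitely many maxima and minima from rational polynomials of degree at most two in $\zeta_1,\zeta_2,\eta,\tau,\sigma$. For a formula $\psi$, let $\tilde\psi$ be the function obtained by replacing each polynomial by its interpolant. Put

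$$D=\{(\eta,\tau,\sigma)\mid 0\le\eta\le1,\ \tau\ge1,\ 0\le\sigma\le\tau\}.$$

By (3.1), fixing $(\zeta_1,\zeta_2)=(1/3,2/3)$ turns $\tilde\psi$ into a continuous function $\psi^{(m)}$ on $D$.

A set $X\subset D$, which may depend on $m$, is called *definable* if there is a single formula $\psi$ such that $X=\{\psi^{(m)}\le0\}$ for every $m$. Finite unions and intersections of definable sets are definable.

**LEMMA 3.2.** The following subsets of $D$ are definable:

1. the sets given by a weak rational linear inequality that does not depend on $m$;
2. the sets $\{\ell\le\theta\delta\}$ and $\{\ell\ge\theta\delta\}$, where $\theta\in(0,1)$ is rational and $\ell$ is $\sigma$ or $\tau-\sigma-i$ for an integer $i$;
3. the sets $\{m(i\tau+j\sigma)\in I+\mathbb Z\}$, where $i,j$ are integers and $I$ is a closed interval with rational end points.

*Proof.* Affine functions equal their interpolants, which proves (1).

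Since $m\equiv1 \pmod 3$, we have $\{m\zeta_1\}=1/3$ and $\{m\zeta_2\}=2/3$. By (3.1), the interpolant of $\frac92(\zeta_1-\frac13)^2$ therefore has the value $\delta^2$. Now (2) follows from Lemma 3.1, because

$$\{\ell\le\theta\delta\}=\{\ell\le0\}\cup\{\overline{\ell^2}\le\theta\delta^2\},\qquad \{\ell\ge\theta\delta\}=\{\ell\ge0\}\cap\{\overline{\ell^2}\ge\theta\delta^2\}.$$

For (3), put $\omega_\nu(\xi)=\min(\{\xi\},\nu/3)-\{\xi\}\nu/3$ for $\nu=1,2$. As $\xi$ runs from 0 to 1, the point $\omega(\xi)=(\omega_1(\xi),\omega_2(\xi))$ runs once around the triangle with vertices $(0,0)$, $(2/9,1/9)$ and $(1/9,2/9)$. So the piecewise linear map $\Omega(\xi,\xi')=(\omega(\xi),\omega(\xi'))$ takes the same value at two points exactly when they are congruent modulo $\mathbb Z^2$. By (3.1), the interpolants of the four polynomials $(\zeta_\nu-\nu/3)\tau$ and $(\zeta_\nu-\nu/3)\sigma$ are the components of $\delta^2\Omega(m\tau,m\sigma)$.

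The set $Y=\{(\xi,\xi')\mid i\xi+j\xi'\in I+\mathbb Z\}$ is invariant under $\mathbb Z^2$. Hence $(m\tau,m\sigma)\in Y$ if and only if $\Omega(m\tau,m\sigma)$ lies in $\Omega(Y\cap[0,1]^2)$, which is a finite union of rational polytopes. Multiply each inequality describing one of these polytopes by $\delta^2$. It then takes the form $\bar g\le0$ for a rational quadratic polynomial $g$ independent of $m$. //

## 4. Construction of a Ribbon

Let $E\subset\{0,1,2,\dots\}$ be recursively enumerable. We need the following form of the coding in [M] and [C].

**LEMMA 4.1.** There are an integer $P\ge30$, distinct residue classes $R_1,\dots,R_J$ of positive integers modulo $P$, and rational numbers $\mu_1,\dots,\mu_J\ge2$ with these properties:

1. $\mu_jP$ is an integer, and so is $\mu_jN$ for every $N\in R_j$;
2. if $\Phi(N)=\mu_jN$ for $N\in R_j$ and $\Phi$ is undefined elsewhere, then the orbit of $P4^k$ under $\Phi$ is finite if and only if $k\in E$.

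*Proof.* Every recursively enumerable set is the halting set of a register machine whose instructions increment a register, or test it for zero and decrement it if it is positive [M]. Take such a machine, with distinct initial and halting states, that halts on the register contents $(2k,0,\dots,0)$ exactly when $k\in E$.

Assign distinct primes to the registers and states, with 2 for the first register. Let $P$ be their product, and let $\pi\ge2P$ be another prime. Code a configuration as the product of the prime of its state, the register primes raised to the register contents, and an arbitrary power of $\pi$.

Consider a residue class whose members $N$ are divisible by exactly one state prime, not that of the halting state. The class determines the instruction and the outcome of its test. Executing the instruction multiplies $N$ by a fraction whose denominator divides both $N$ and $P$. Let the multiplier of the class be $\pi$ times this fraction.

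To the class of multiples of $P$, which is not among these classes, give the multiplier $\pi p_0/P$, where $p_0$ is the prime of the initial state. Then $\Phi(P4^k)$ codes the initial configuration, and each further application of $\Phi$ performs one step of the machine. //

Let $R_0$ be the set of all positive integers, and let $\mu_0=1$. Let $L$ be a positive common multiple of $\mu_0P,\dots,\mu_JP$, and let $\rho=1/(4\max_j\mu_j)$. Fix an integer $s\ge1$ and put $N_0=Pms$. On $D$ we use the coordinates

$$u=Pm(\tau-\sigma-1)-3,\qquad v=Lm\sigma-3,\qquad c=(2J+3)\eta .$$

The face $\sigma=0$ is given by $v=-3$, and the face $\eta=0$ by $c=0$. Let $\Lambda$ be the half-line $\eta=\sigma=0$ in $D$. We write $u^+=\max(u,0)$.

The ribbon is made of the following pieces. Each has an offset function $\lambda$ and some side constraints.

| Piece | Offset $\lambda$ | Side constraints |
|---|---|---|
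| post $A_N$, $N\ge1$ | $u-N$ | $-2\le v\le-1,\ \ 1\le c\le2J+2$ |
| post $B_N$, $N\ge1$ | $v-N$ | $-2\le u\le-1,\ \ 1\le c\le2J+2$ |
| band $(j,N)$, $0\le j\le J$, $N\in R_j$ | $u^++v^+/\mu_j-N$ | $u\ge-2,\ \ v\ge-2,\ \ 2j+1\le c\le2j+2$ |
| entrance | $u-N_0$ | $v\le-1,\ \ c\le2$ |

The *slab* of a piece is the set of points of $D$ that satisfy its side constraints and $|\lambda|\le\rho$. Its *sheet* is the part of the slab with $\lambda=0$. Its *open slab* is obtained by making the side constraints and the inequality $|\lambda|\le\rho$ strict.

Let $X_1$ be the union of the parts $\lambda\ge0$ of all slabs, and $X_2$ the union of the parts $\lambda\le0$. Let $X_3$ be the complement in $D$ of the union of the open slabs. These three sets are closed and cover $D$. Put

$$\kappa=\min(1-c,\ \tau-s-3),\qquad \chi=\max(\kappa,\ 1-\tau).$$

On every slab $u\ge-2$ and $c\le 2J+2$. On the slab of the entrance $\tau-\sigma-1<s+1$ and $\sigma<1$, so $\tau<s+3$. It follows that

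$$\tau-\sigma>1,\quad \eta<1,\quad \chi\le0\quad\text{on } X_1\cup X_2,\qquad \chi<0\quad\text{on } D\setminus X_3. \tag{4.1}$$

**LEMMA 4.2.** The sets $X_1$, $X_2$ and $X_3$ are definable. The formulas depend on $s$ only through their coefficients, which can be computed from $s$.

*Proof.* A weak inequality between $c$ and a rational constant is of type (1) in Lemma 3.2. A weak inequality between one of $u$, $v$, $u-N_0$ and a rational constant in $[-2,1]$ is of type (2), since $L\ge P\ge30$. This covers all side constraints, their reverses, and the offset of the entrance.

The other pieces form $J+3$ families: the posts $A_N$, the posts $B_N$, and the bands with a given $j$. In each family, let $N$ temporarily run through its full residue classes, including the values $N\le0$. The added slabs lie in $\{\max(u,v)\le1/4\}$, while all original slabs lie in $\{\max(u,v)>1/3\}$. We can therefore undo the addition by intersecting with $\{\max(u,v)\ge1/3\}$ in the case of $X_1$ and $X_2$, and by taking the union with $\{\max(u,v)\le1/3\}$ in the case of $X_3$.

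The signs of $u$ and $v$ divide $D$ into four closed definable regions. On each of them, $\lambda+N$ is one of $0$, $u$, $v/\mu_j$ and $u+v/\mu_j$. Since $L/(\mu_jP)$ is an integer, $(\lambda+N)/P$ is congruent modulo 1 to $m(i\tau+i'\sigma)$ plus a rational constant, where the integers $i,i'$ and the constant do not depend on $m$. So, for each enlarged family and on each region, the conditions

- $0\le\lambda\le\rho$ for some $N$,
- $-\rho\le\lambda\le0$ for some $N$,
- $|\lambda|\ge\rho$ for all $N$

describe finite unions of sets of type (3). The side constraints do not depend on $N$, so the lemma follows by taking finite unions and intersections. //

The algorithm will be confined to the closed set

$$\Gamma=X_3\cap\big(X_1\cup\{\sigma=0\}\big)\cap\big(X_2\cup\{\eta=0\}\big).$$

By (4.1), its only point with $\tau=1$ is the end point $o$ of $\Lambda$.

**LEMMA 4.3.**

1. If the orbit of $N_0$ is finite, the path component of $o$ in $\Gamma$ lies in the union of $\Lambda$ and a bounded set.
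2. If a path in $\Gamma$ joins $o$ to a point of $\Lambda$ with $\tau>s+3$, then the orbit of $N_0$ is finite. Moreover, for every $N$ in the orbit the path contains a point with $u=N$.

*Proof.* We first determine $\Gamma$. Bands with different $j$ have disjoint ranges of $c$, and $\mu_j\rho\le1/4$ for all $j$. Hence two slabs meet only in the following cases: the band $(j,N)$ meets $A_N$ and $B_{\mu_jN}$, and the entrance meets $A_{N_0}$ and the band $(0,N_0)$. On each overlap the two offsets have the same sign. Therefore $X_1\cap X_2$ is the union $\Sigma$ of all sheets.

The sheet of a post is a rectangle. The sheet of the entrance enlarges that of $A_{N_0}$ to an L-shaped disc. The sheet of the band $(j,N)$ is the product of the interval $[2j+1,2j+2]$ and the broken line through

$$(u,v)=(N,-2),\ (N,0),\ (0,\mu_jN),\ (-2,\mu_jN).$$

Its part with $u,v\ge-1$ is a strip attached to the boundaries of two posts, and the rest lies in those posts. The attaching segments are pairwise disjoint. Thus $\Sigma$ is a surface with boundary, made of discs and strips according to the graph with edges $A_NB_N$ and $A_NB_{\Phi(N)}$.

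Contracting the edges $A_NB_N$ leaves the graph with edges $\{N,\Phi(N)\}$. This is a forest, because $\Phi(N)>N$ and so each vertex has at most one larger neighbour. The tree containing $N_0$ is finite exactly when the orbit of $N_0$ is finite. Indeed, if that orbit ends at $N^*$, then so does the orbit of every vertex of the tree, and all these vertices are at most $N^*$.

From the table, the points of $\Sigma$ that lie in an open slab are the interior points of the surface together with one open arc $\beta$ of its boundary $\partial\Sigma$. This arc runs along the sides $v=-3$ and $c=0$ of the entrance. In the coordinates $(u,v,c)$ its end points are $e^-=(N_0,-3,2)$ and $e^+=(N_0,-1,0)$. Hence $X_1\cap X_2\cap X_3=\partial\Sigma\setminus\beta$.

Only the slab of the entrance meets the faces $\sigma=0$ and $\eta=0$. Inspecting these two faces, we obtain

$$\Gamma=\Gamma^-\cup(\partial\Sigma\setminus\beta)\cup\Gamma^+ .$$

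Here $\Gamma^-$ is the broken line from $o$ through $(N_0-\rho,-3,0)$ and $(N_0-\rho,-3,2)$ to $e^-$. The broken line $\Gamma^+$ goes from $e^+$ through $(N_0+\rho,-1,0)$ to $(N_0+\rho,-3,0)$ and then along $\Lambda$ to infinity. The two lines are disjoint and meet $\Sigma$ only in $e^-$ and $e^+$, respectively. If the orbit of $N_0$ is finite, the component of $\Sigma$ containing the entrance is bounded. This proves (1).

A path as in (2) goes from $\Gamma^-$ to $\Gamma^+$, so it contains a path from $e^-$ to $e^+$ in $\partial\Sigma\setminus\beta$. The component of the 1-manifold $\partial\Sigma$ containing $\beta$ must then be a circle, and the path covers this circle outside $\beta$.

By compactness, the circle lies in the union $\Delta$ of the discs and strips of a finite subtree. Now $\Delta$ is a disc and $\Delta\cap\partial\Sigma\subset\partial\Delta$, so the circle is $\partial\Delta$. No further strip is attached to $\Delta$, since the inner points of its attaching segment would lie in $\partial\Delta$ but not in $\partial\Sigma$. Hence the subtree is the whole tree of $A_{N_0}$, and the orbit is finite. For each $N$ in the orbit, the corner $(N,-2,2J+2)$ of $A_N$ lies in $\partial\Delta\setminus\beta$ and so on the path. //

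## 5. Termination as a Function of the Grid Size

We now define $f$. Regard each coordinate of the cube as ranging over $[0,1]$, and $\sigma$ as ranging over $[0,\tau]$. We call $x\in K$ *balanced* for a function $g:K\to R^n$ if, for each of these coordinates, the corresponding component of $g(x)$ is nonnegative unless the coordinate is at its upper bound, and nonpositive unless it is at its lower bound. Stationary points are balanced. Points satisfying (2.1) are balanced for $\bar f$, because $h$ is orthogonal to these coordinate directions.

Write $[\xi]=\min(1,\max(0,\xi))$.

**LEMMA 5.1.** Let $\psi_1,\dots,\psi_4$ be formulas. One can choose $l$, rational polynomials $f_{\zeta_1},f_{\zeta_2},f_{z_1},\dots,f_{z_l}$ of degree at most two, and variables $Z_1,\dots,Z_4$ among the $z_i$, so that the following holds. At every point balanced for $f$,

$$(\zeta_1,\zeta_2)=(1/3,2/3),\qquad Z_i=[\psi_i(x)]\quad(i=1,\dots,4).$$

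At every point balanced for $\bar f$ the same holds with $\tilde\psi_i$ in place of $\psi_i$. In both cases, for given $(\eta,\tau,\sigma)\in D$, the balance conditions for $\zeta$ and $z$ have exactly one solution.

*Proof.* Put $f_{\zeta_\nu}=\zeta_\nu-\nu/3$. If a variable $z$ has the component $f_z=z-g$, then its balance condition is $z=[g(x)]$ for $f$, and $z=[\bar g(x)]$ for $\bar f$. Introduce one such variable for each polynomial $g$ occurring in the formulas.

The map $[\,\cdot\,]$ commutes with maxima and minima. If $z$ and $z'$ represent two subformulas, introduce a variable $z''=[z'-z]$. Then introduce $[z+z'']$ to represent their maximum, or $[z'-z'']$ to represent their minimum. These arguments are affine, so interpolation does not change them. Each new variable is determined by $\zeta,\eta,\tau,\sigma$ and the earlier variables; for $\bar f$ on $K^+$ this follows from (3.1). //

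Let $\varphi_1,\varphi_2,\varphi_3$ be the formulas of Lemma 4.2, and apply Lemma 5.1 to

$$\psi_1=\max(\varphi_1,\chi),\quad\psi_2=\max(\varphi_2,\chi),\quad\psi_3=\min(\varphi_3,-\chi),\quad\psi_4=\kappa .$$

By (4.1), the formulas $\psi_1,\psi_2,\psi_3$ still define $X_1,X_2,X_3$. The remaining components of $f$ are

$$f_\sigma=Z_1-Z_3,\qquad f_\eta=Z_2-Z_3,\qquad f_\tau=Z_4-\tfrac12. \tag{5.1}$$

The function $f$ is quadratic and does not depend on $m$. The next lemma does not use $f_\tau$.

**LEMMA 5.2.**

1. If $x$ is balanced for $f$ or for $\bar f$, then $Z_4=[\kappa]$. If in addition $\chi>0$, then $\eta=\sigma=0$.
2. If $x$ is balanced for $\bar f$ and $\tau\ge1$, then $(\eta,\tau,\sigma)\in\Gamma$.
3. Let $x$ be a point of $T$ with $\tau>1$. The part of $T$ from the last preceding point with $\tau=1$ up to $x$ projects to a path in $\Gamma$ starting at $o$.

*Proof.* (1) The formulas $\kappa$ and $\chi$ contain only affine polynomials, so interpolation does not affect them anywhere on $K$. If $\chi>0$, then $Z_1>0$, $Z_2>0$ and $Z_3=0$. The components for $\sigma$ and $\eta$ are then positive, which forces $\eta=\sigma=0$.

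(2) For $i=1,2,3$, the variable $Z_i$ vanishes exactly when $(\eta,\tau,\sigma)\in X_i$. Suppose $\sigma=\tau$ or $\eta=1$. By (4.1) the point then lies in $X_3$ only, and as in (1) we get $\eta=\sigma=0$, a contradiction.

So neither coordinate is at its upper bound, and therefore $Z_1\ge Z_3$ and $Z_2\ge Z_3$. Since the sets $X_i$ cover $D$, this gives $Z_3=0$. Balance now shows that $Z_1=0$ unless $\sigma=0$, and $Z_2=0$ unless $\eta=0$.

(3) This follows from (T1) and (2), since $\Gamma$ is closed and $o$ is its only point with $\tau=1$. //

**THEOREM 5.3.** For every recursively enumerable set $E$ there are a dimension $n$ and a quadratic function $f$ with rational coefficients on the polyhedron (2.2) such that:

1. $f$ has exactly one stationary point $x^*$;
2. for $m=4^k$ and every $m$-regular triangulation, $\bar f$ has exactly one stationary point, at distance $O(m^{-2})$ from $x^*$;
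3. with $h^tx=\tau$ and $h_0=1$, for every starting point with $\tau<1$ and every $4^k$-regular triangulation, the algorithm terminates if and only if $k\in E$.

*Proof.* Take the function above with $s=1$, so that $N_0=P4^k$.

Let $x$ be stationary for $f$ or for $\bar f$. Since $\tau$ can always be increased, $Z_4\ge1/2$, and hence $\kappa\ge1/2$. Lemma 5.2(1) gives $\eta=\sigma=0$. Now $\tau$ can also be decreased, so $Z_4=1/2$ and $\tau=9/2$. Conversely, these values of $\eta,\tau,\sigma$ give a stationary point when $\zeta$ and $z$ are determined by Lemma 5.1. By (3.1), each polynomial in the formulas differs from its interpolant by $O(m^{-2})$ on $K^+$, and $[\,\cdot\,]$ is Lipschitz continuous. This proves (1) and (2).

Suppose the algorithm terminates. By (T2), it does so at a point with $\eta=\sigma=0$ and $\tau=9/2>s+3$. Lemmas 5.2(3) and 4.3(2) show that the orbit of $N_0$ is finite. Hence $k\in E$.

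Suppose $k\in E$. By Lemmas 5.2(3) and 4.3(1), the points of $T$ with $\tau>1$ project into the union of $\Lambda$ and a bounded set. At such a point over $\Lambda$, relation (2.1) gives $Z_4-\frac12=-\alpha\le0$, so $\tau\le9/2$. Thus $T$ is bounded, and the algorithm terminates by (T3). //

**COROLLARY 5.4.** Run the algorithm on a polyhedron (2.2) from $w=0$, with $h^tx=\tau$, $h_0=1$ and Freudenthal's triangulation of grid size $4^{-k}$. Each of the following occurs for some rational quadratic function with a unique stationary point:

1. the algorithm terminates for no $k$;
2. the set of $k$ for which it terminates is undecidable;
3. it terminates for every $k$ but visits at least $B(k)$ simplices, where $B$ is any computable function given in advance.

*Proof.* For (1) take $E$ empty, and for (2) take the halting set. For (3), use in Lemma 4.1 a machine that halts on every input $2k$ after at least $B(k)$ steps. The last term $N$ of the orbit is then at least $2^{B(k)}Pm$. By Lemma 4.3(2), $T$ reaches a point with $u=N$, and there $\tau>1+2^{B(k)}$. Within one simplex of $K^+$ the coordinate $\tau$ varies by at most one. //

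## 6. Termination under the Convergence Condition

The following is Condition 5.2 of [DLTY]. Under it the path $S$ does not diverge [DLTY, Lemma 5.3].

**CONDITION 6.1.** Outside some bounded subset $U$ of $K$, every point $x\in K$ admits a nonzero $r\in C$ such that $r^tf(x)\ge0$ and $a_i^tr=0$ for all constraints binding at $x$.

We add a coordinate $y$ to the cube and a coordinate $\tau_0$ to the cone. With $n$ denoting the new dimension,

$$K=[0,1]^{n-3}\times\{(\tau_0,\tau,\sigma)\mid\tau_0\ge\tau\ge\sigma\ge0\}. \tag{6.1}$$

Taking all $\gamma_i=1$ now gives $h^tx=\tau_0$. We use $h_0=1$, $w=0$ and Freudenthal's triangulation of $K$ with grid size one. As in section 2, it triangulates every cell.

**THEOREM 6.2.** For every recursively enumerable set $E$ there are a dimension $n$ and a computable sequence of rational quadratic functions $f^0,f^1,\dots$ on the polyhedron (6.1) such that:

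1. every $f^k$ satisfies Condition 6.1 with $U=\{x\in K\mid\tau_0\le3\}$;
2. every $f^k$ has exactly one stationary point;
3. with the data just described, the algorithm terminates on $f^k$ if and only if $k\in E$.

*Proof.* Use the construction of sections 4 and 5 with $m=1$ and $s=4^k$. Again $N_0=P4^k$, and by Lemma 4.2 the dimension does not depend on $k$. Keep all components of $f$ except $f_\tau$. Put $d=\tau_0-\tau$ and

$$G_0=2Z_4+\tfrac12(d-1)^2-y(2y-1),\qquad G_1=2+3(d-1)^2-3(1-y)(1-2y).$$

Complete the definition of $f=f^k$ by

$$f_y=d-1,\qquad f_{\tau_0}=G_0,\qquad f_\tau=G_1-G_0 .$$

Lemmas 3.1, 5.1 and 5.2 remain valid with the same proofs. For Lemma 5.2(3), note that $\tau>1$ implies $\tau_0>h_0$.

In the coordinates $(\tau_0,\tau,\sigma)$, the cone is generated by $r_0=(1,0,0)$, $r_1=(1,1,0)$ and $r_2=(1,1,1)$. The coefficients of a point with respect to these generators are $d$, $\tau-\sigma$ and $\sigma$. We have $r_i^tf=G_i$ for $i=0,1,2$, where $G_2=G_1+Z_1-Z_3\ge G_1-1$.

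Relation (2.1) gives $\bar G_i\ge-\alpha$, with equality when the coefficient of $r_i$ is positive. At a stationary point of $\bar f$ the same holds with $\alpha=0$, and likewise for $f$ with $G_i$ in place of $\bar G_i$. At any balanced point, $d<1$ implies $y=1$, and $d>1$ implies $y=0$.

(1) It suffices to find a generator $r_i$ with a positive coefficient and $G_i\ge0$. Let $\tau_0>3$. If $\tau=0$, then $d>3$ and $G_0>0$. If $d>0$ and $y\le1/2$, then $G_0\ge0$. In the remaining cases $\tau>0$, and either $d=0$ or $y>1/2$. Then $G_1\ge2$ and $G_2\ge1$, and one of $r_1,r_2$ has a positive coefficient.

(2) Let $x$ be stationary for $f$. If $d>1$, then $y=0$ and $G_0>0$, which is impossible. If $d<1$, then $y=1$. If $d=1$, then $G_0=0$ gives $y=0$ or $y\ge1/2$, and $y=0$ is excluded because it gives $G_1=-1$.

So $y\ge1/2$ in every case. Then $G_1$ and $G_2$ are positive, whence $\tau=\sigma=0$. Lemma 5.2(1) gives $\eta=0$ and $Z_4=0$. Now $d<1$ would give $G_0<0$. Hence $d=1$ and $y=1/2$. The variables $\zeta$ and $z$ are determined by the recursion in the proof of Lemma 5.1, and the resulting point is indeed stationary.

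(3) Let $Q$ be the interpolant of $(d-1)^2$. As in Lemma 3.1, now on all of $K$, we have $Q=1-d$ for $d\le1$ and $Q>0$ for $d>1$. Since $y$ is 0 or 1 at every vertex of the triangulation,

$$\bar G_0=2Z_4+\tfrac12Q-y,\qquad \bar G_1=3Q+3y-1 .$$

No point with $Z_4=0$ is stationary for $\bar f$. Indeed, $d<1$ gives $\bar G_0<0$, and $d>1$ gives $\bar G_0>0$. For $d=1$, the equation $\bar G_0=0$ gives $y=0$ and then $\bar G_1=-1$.

So if the algorithm terminates, it does so at a point with $\kappa>0$. There $\eta=\sigma=0$ and $\tau>s+3$. Lemmas 5.2(3) and 4.3(2) give $k\in E$.

Conversely, let $k\in E$, and consider a point of $T$ with $\tau_0>1$. It has $d\le1$, for otherwise $-\alpha=\bar G_0>0$. Suppose it has $\eta=\sigma=0$ and $\tau\ge s+4$. Then $Z_4=1$, so $\bar G_0>0$ and hence $d=0$. This gives $-\alpha=\bar G_1\ge2$, a contradiction. Together with Lemmas 5.2(3) and 4.3(1), these two facts show that $T$ is bounded. By (T3) the algorithm terminates. //

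For undecidable $E$, Theorems 5.3 and 6.2 cannot be merged into a statement about a single function with a unique stationary point. This follows by adding a compactness argument to the proof of [DLTY, Lemma 5.3].

**LEMMA 6.3.** Let $f$ be continuous, satisfy Condition 6.1, and have a bounded set of stationary points. Then, for fixed $w$, $h$ and $h_0$, the algorithm terminates on all triangulations of sufficiently small mesh.

*Proof.* Choose $h_1>h_0$ exceeding $h^tx$ on $U$ and at all stationary points. Suppose the algorithm fails to terminate for a sequence of meshes tending to zero. Each of its paths crosses the compact set $\{x\in K\mid h^tx=h_1\}$ at a point satisfying (2.1).

Along a subsequence the face $F$ is fixed and these points converge to some $x\in F$. The cone generated by $F^*$ and $h$ is closed, so $-f(x)-\alpha h\in F^*$ for some $\alpha\ge0$. Since $x$ is not stationary, $\alpha>0$. The vector $r$ of Condition 6.1 is orthogonal to $F^*$. Hence $r^tf(x)=-\alpha h^tr<0$, a contradiction. //

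## 7. Polyhedra with a Single Direction of Recession

Suppose now that $C$ is generated by one vector $r$, so that $K^+=K^0+C$. As in the description of the pivot steps in [DLTY], we assume that $K$ is simple and has no redundant constraints. We call a triangulation *periodic* if on $K^+$ it consists of the translates by $0,r,2r,\dots$ of a finite triangulation of $K^0+[0,1]r$. Freudenthal's triangulation of the product of a cube and a half-line is periodic for every grid size $1/m$.

**THEOREM 7.1.** It is decidable whether the algorithm terminates, given such a polyhedron, a periodic triangulation, $w$, $h$, $h_0$ and a polynomial function $f$ of any degree, all with rational data.

*Proof.* Beyond $K^0$, a state of the algorithm consists of a face $F$, a simplex in $F\cap K^+$, a basis, and a column about to enter the basis. The columns of the linear system are the vectors $(f(p),1)$ for the vertices $p$ of the simplex, the vectors $(a_j,0)$ for the constraints binding on $F$, and $(h,0)$.

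Give the state *level* $i$ if its simplex lies in $K^0+[i,i+1]r$ but not in $K^0+ir$. Let its *type* be its translate by $-ir$. We can compute a bound $M$ on the number of types. Consecutive simplices share a vertex, so one step changes the level by at most one.

The outcome of a lexicographic pivot step is determined by the signs of the maximal minors of the matrix formed by the columns above and the unit vectors. For a fixed type, these minors are rational polynomials in the level $i$. We can therefore compute $i_0\ge1$ such that each of them has constant sign for $i\ge i_0$. At these levels the type alone determines whether the algorithm stops, the next type, and the change of level.

Run the algorithm until it terminates or reaches level $i_0+M$. By (T3), one of the two happens. In the second case take, for each $i=i_0,\dots,i_0+M$, the last state of level $i$ visited so far. Two of these states, at levels $i<i'$, have the same type, and all states between them have level at least $i$. The steps between them are therefore repeated forever, shifted each time by $(i'-i)r$. So in this case the algorithm does not terminate. //
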